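# Hidden experts in a correlated crowd: Using meta-predictions to leverage expertise without conditional independence

Claude

*Autonomous unpublished manuscript*

Meta-predictions allow a decision maker to draw on the expertise in a crowd that has no track record. Wilkening, Martinie and Howe (2022) show that their Surprisingly Confident algorithm is correct in large crowds and leverages expertise when signals are independent given the answer. We allow common shocks. Predictions of crowd averages, of any order, can then do barely better than a coin flip, even when the average forecast determines the answer. We develop a reweighted algorithm that poses its questions in sequence and asks each forecaster for at most one meta-prediction. It assumes that there are finitely many signals, that forecasters with equal forecasts have equal beliefs about the crowd, and that no shock eliminates a forecast value. In large crowds, its Brier score is at least as good as that of the hidden experts' average forecast, and it is correct whenever some weighted vote is. Its limiting guarantee is minimax optimal over the environments that forecasts and meta-predictions cannot distinguish. For arbitrary finite Bayesian crowds, we show that one quantile meta-prediction gives at most twice the error of the best cutoff on the average forecast. The factor of two is optimal.

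*Key words:* expertise, meta-predictions, correlated signals, wisdom of crowds, aggregation

## 1. Introduction

A crowd is wise when the errors of its members cancel. They may fail to cancel because everyone starts from a misleading prior, or because many people have heard versions of the same misleading story. With only a single question, a decision maker has no past performance from which to diagnose either problem.

Prelec et al. (2017) addressed the first problem with the Surprisingly Popular (SP) algorithm, which compares votes with predictions of votes. Wilkening, Martinie and Howe (WMH, 2022) proposed the Surprisingly Confident (SC) algorithm, which compares the average probability forecast with the average prediction of that forecast. They prove that SC is correct in large crowds (their Lemma 4). Their main result on expertise is that experts contribute more to it than novices (their Proposition 4). Both results assume that signals are independent given the answer, which excludes the second problem.

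Other work relaxes this assumption in particular ways. Chen et al. (2026) allow correlation that is weak enough for the average forecast to be a deterministic function of the state. To accommodate a common shock, their analyst must list its values as additional states and elicit beliefs about them that have full rank. Libgober (2021) and Prelec and McCoy (2022) give related identification results. Palley and Soll (2019) model shared information linearly, and Frongillo et al. (2025) take the outcome to be a sum of independent, partly shared components. With unrestricted correlation, Pan et al. (2023) find that meta-predictions do not reduce the worst-case regret from aggregating two recommendations.

In this paper the common shock may have any distribution and need not be described to anyone. Our first result is that the usual questions are then inadequate. Any algorithm built from predictions of crowd averages can be made to err almost half of the time, in environments where the average forecast determines the answer.

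Our main result is that a small change in the question overcomes this. The Reweighted Surprisingly Confident (RSC) algorithm asks forecasters to predict a weighted average that is truncated to the unit interval. It adjusts the weights by the gap between forecast and meta-prediction. We assume that equal forecasts imply equal beliefs about the crowd and that no shock eliminates a forecast value. Both assumptions hold in the model of WMH when no signal is conclusive. We prove a finite-sample bound that compares RSC with every weighted average of the signals, including averages that require knowing who the experts are. Thus we weaken the independence assumption of WMH, and we bound accuracy where they compare contributions.

We then determine exactly what meta-predictions can guarantee under these assumptions. RSC attains the best possible worst-case Brier score in large crowds, even when rival algorithms may use meta-predictions of every order. That score is zero if and only if the answer is decided by a weighted vote, with ties broken by further weighted votes.

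Finally, we drop both assumptions and consider arbitrary finite crowds. The Quantile Surprisingly Confident (QSC) algorithm errs at most twice as often as the best cutoff on the average forecast, and no meta-prediction algorithm has a smaller factor. QSC also leverages expertise in the sense of WMH under any correlation.

Several ingredients come from earlier work. Guo et al. (2026) define a max-min benchmark over outcome probabilities that are consistent with calibration, and learn it from a long sequence of questions. We reach the corresponding Brier benchmark on one question. The duality behind it is that of Grünwald and Dawid (2004), and our uniqueness argument for weighted votes is that of Chow (1961). The convergence proof is the standard one for gradient descent (see Nesterov 2004). Matching quantiles to recover a monotone relationship is familiar in statistics (e.g., Rigollet and Weed 2019). Tereick (2019) also elicits a threshold, by asking how much support from others would change a respondent's answer. Our threshold is an unconditional prediction of the crowd's reports.

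Section 2 presents the model and results, and Section 3 concludes. All proofs are in the Appendix.

## 2. Theory

An event has outcome $Y\in\{0,1\}$, with common prior $\pi=\Pr(Y=1)\in(0,1)$. A *world* $Z$ has an arbitrary joint distribution with $Y$. Given $(Y,Z)$, the signals $\sigma_1,\sigma_2,\ldots$ are independent draws from a distribution $Q_Z$ on a finite set. The signal records whether its holder is an expert or a novice, and experts form a share $\theta>0$ of the population in every world. Forecasters know this environment and report truthfully. The decision maker does not know it and samples $N$ forecasters.

The model of WMH is the case $Z=Y$. By de Finetti's theorem, allowing a general $Z$ covers any infinite sequence of signals that is exchangeable given the outcome.

Forecaster $i$ reports the forecast $P_i=\mathbb E[Y\mid\sigma_i]$. Let $\mathcal S$ be the set of the $r$ forecasts that have positive probability. The population distribution of forecasts and its mean are
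$$F(s):=\Pr(P_i=s\mid Z),\qquad \mu(s):=\mathbb E F(s).$$
For $\phi:\mathcal S\to\mathbb R$, write $\langle\phi,F\rangle=\sum_s\phi(s)F(s)$ and $\|\phi\|^2=\sum_s\mu(s)\phi(s)^2$. For any function $\psi$ of the signal, write $\bar\psi=\mathbb E[\psi(\sigma_i)\mid Z]$ for its population average. The *Brier score* of a forecast $G$ is $\mathbb E(Y-G)^2$. For a categorical verdict, this is the probability of error.

ASSUMPTION A. *Forecasters with the same forecast have the same belief about the crowd:* $\mathbb E[g(F)\mid\sigma_i]=\mathbb E[g(F)\mid P_i]$ *for every bounded measurable $g$.*

ASSUMPTION B. *Almost surely, $F(s)>0$ for every $s\in\mathcal S$.*

Assumption A holds under any correlation if different signals lead to different forecasts. It also holds whenever $Z=Y$. When $Z=Y$, Assumption B says only that no forecast equals zero or one.

### 2.1. Algorithms that predict averages

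DEFINITION 1. An algorithm has **width $k$** if each forecaster's report is determined by her signal and the joint distribution of $(Y,\sigma_1,\ldots,\sigma_k)$. Its verdict may be any randomised function of the reports.

This notion is close to the agent complexity of Frongillo et al. (2025). A forecaster's prediction of the population average of a report $f(\sigma_j)$ is $\mathbb E[f(\sigma_j)\mid\sigma_i]$ for $j\ne i$. By induction, iterated predictions of averages have width two at every order. This includes SP, SC, pivoting, and the procedure of Chen et al. (2026) applied to the event.

PROPOSITION 1. *Fix $k\ge2$ and $\varepsilon\in(0,\frac12)$. There is a finite family of environments satisfying Assumptions A and B such that:*

*(i) in each environment, the population's average forecast is above some cutoff when $Y=1$ and below it when $Y=0$;*

*(ii) for every $N$, every algorithm of width $k$ errs with probability at least $\frac12-\varepsilon$ in one of the environments.*

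The difficulty is to locate the cutoff. Rare worlds with extreme averages can offset any small shift in the typical worlds, so that the moments reported by forecasters do not change.

### 2.2. Learning the weights from meta-predictions

Let $[x]=\min\{1,\max\{0,x\}\}$. A score function $\phi:\mathcal S\to\mathbb R$ defines the truncated average
$$g_\phi(F):=\big[\tfrac12+\langle\phi,F\rangle\big].$$

DEFINITION 2. The **RSC algorithm with $n$ rounds** collects the $N$ forecasts and sets $\phi_0=0$. In round $k=1,\ldots,n$, it takes each reported value $s$ and selects a forecaster $i$ with $P_i=s$ who has not yet been questioned. It asks for her meta-prediction $M_k(s)=\mathbb E[g_{\phi_{k-1}}(F)\mid\sigma_i]$ and sets
$$\phi_k(s)=\phi_{k-1}(s)+s-M_k(s).$$
Its final forecast is
$$\widehat P=\Big[\tfrac12+\frac1N\sum_{i=1}^N\phi_n(P_i)\Big],$$
and its verdict is true when $\widehat P>\frac12$. Unreported values keep a score of zero. If the algorithm runs out of forecasters, it returns $\frac12$.

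Each forecaster answers from her own signal and treats the announced scores as given. She reasons only about the forecasts of others, never about their meta-predictions.

After the first round, $g_{\phi_1}$ is the average forecast. The second round therefore asks the question used by SC, and the sign of the resulting average adjustment is the SC verdict. Stopping there gives the minimal pivot of Palley and Soll (2019), truncated to $[0,1]$. In later rounds truncation enters the questions, which takes RSC outside the scope of Proposition 1.

To state the guarantee, define
$$L(y,u):=\max_{0\le g\le1}\{g(1-g)+2(g-y)u\},\qquad \ell(\phi):=\mathbb E L(Y,\langle\phi,F\rangle).$$
The maximiser is $g=[\frac12+u]$. Thus $L(y,u)=(y-\frac12-u)^2$ when $|u|\le\frac12$. Beyond that range, $L$ is zero if $u$ has the sign of $2y-1$, and is $2|u|$ otherwise. In particular,
$$\big(y-[\tfrac12+u]\big)^2\le L(y,u)\le\big(y-\tfrac12-u\big)^2.\tag{1}$$

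The first lemma shows that scores based on forecasts do as well as scores based on the unobserved signals. The second shows that RSC finds good scores.

LEMMA 1. *Under Assumption A, for every function $\psi$ of the signal there is a score function $\phi$ with $\ell(\phi)\le\mathbb E L(Y,\bar\psi)$ and $\|\phi\|^2\le\mathbb E\psi(\sigma_i)^2$.*

LEMMA 2. *Under Assumption A, RSC produces the same deterministic $\phi_n$ whenever every value in $\mathcal S$ is reported at least $n$ times. This function satisfies $\|\phi_n\|^2\le n/4$ and $\ell(\phi_n)\le\ell(\phi)+\|\phi\|^2/n$ for every $\phi$.*

Let $\xi$ be the probability that some value in $\mathcal S$ is reported fewer than $n$ times. Under Assumption B, $\xi\to0$ if $n/N\to0$. If $F(s)\ge\beta>0$ almost surely for all $s$, and $N\ge2n/\beta$, the Chernoff bound gives $\xi\le re^{-\beta N/8}$.

PROPOSITION 2. *Under Assumption A, for every function $\psi$ of the signal,*
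$$\mathbb E(Y-\widehat P)^2\le\mathbb E L(Y,\bar\psi)+\frac{\mathbb E\psi(\sigma_i)^2}{n}+\frac{n}{4N}+\xi.\tag{2}$$
*In particular, if $\bar P^E$ is the population average of the experts' forecasts,*
$$\mathbb E(Y-\widehat P)^2\le\mathbb E(Y-\bar P^E)^2+\frac1{4\theta n}+\frac n{4N}+\xi.\tag{3}$$
*If every meta-prediction has an arbitrary error of size at most $\delta$, both bounds hold with $2n\delta\sqrt r$ added.*

By Jensen's inequality, $\bar P^E$ is at least as accurate as an individual expert. Under Assumptions A and B, RSC with $n=\lceil\sqrt N\rceil$ therefore does at least as well as the experts in the limit. It needs to know neither their identities nor their share. The information services of experts and novices need not be ranked.

### 2.3. What a large crowd can reveal

DEFINITION 3. Two environments are **twins** if they have the same joint distribution of signals and assign the same forecast to each signal. A **meta-prediction algorithm** is one whose output is the same, possibly randomised, function of the signals in any two twins.

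This class includes every algorithm based on forecasts and on beliefs about others' reports, of any order and width. It does not cover questions about how the outcome varies with others' reports.

Call a rule $g(F)\in[0,1]$ *unsurprising* if $\mathbb E[g(F)\mid\sigma_i]=P_i$, so that every forecaster's meta-prediction of it equals her forecast. Let
$$V:=\max\{\mathbb E[g(F)(1-g(F))]:g\text{ is unsurprising}\}.$$
The proof of Proposition 3 shows that the maximum exists.

DEFINITION 4. The outcome is **decided by weighted votes** if there are functions $\psi_1,\ldots,\psi_m$ of the signal such that, almost surely, some $\bar\psi_j$ is nonzero and the first nonzero one has the sign of $2Y-1$.

PROPOSITION 3. *Suppose Assumptions A and B hold, and let $n\to\infty$ with $n/N\to0$.*

*(i) RSC satisfies $\limsup\mathbb E(Y-\widehat P)^2\le V$ in the environment and in each of its twins.*

*(ii) There is a twin in which every meta-prediction algorithm has a Brier score of at least $V$, for every $N$.*

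*(iii) $V=0$ if and only if the outcome is decided by weighted votes. In that case, the probability that the RSC verdict is correct tends to one.*

In the model of WMH with informative signals, the single vote $\psi_1=P_i-\pi$ decides the outcome. The condition also holds in the environments of Proposition 1. It holds, too, whenever the experts' average forecast separates true from false events, regardless of how the novices' errors are correlated.

EXAMPLE 1. Let $\pi=\frac12$. Experts receive conditionally independent binary signals that are correct with probability $3/4$. A rumour $R\in\{-1,1\}$ points to the correct answer with probability $2/3$, and each novice independently hears it correctly with probability $4/5$. The possible forecasts are $0.25$, $0.4$, $0.6$ and $0.75$, and Assumptions A and B hold.

As $\theta\to0$, a novice who hears $a\in\{-1,1\}$ forecasts $0.5+0.1a$ and predicts an average of $0.5+0.036a$. The population's SC score tends to $0.0384R$. For small $\theta$, SC therefore follows the rumour and errs one third of the time in large crowds. The experts' average separates the outcomes, so the error of RSC tends to zero for every $\theta>0$.

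### 2.4. Arbitrary finite crowds

We now allow any joint distribution of $(Y,\sigma_1,\ldots,\sigma_N)$ and drop Assumptions A and B. Let $X$ be a fixed real statistic of the forecasts, such as their average. The error of the best cutoff on $X$ is
$$\eta:=\inf_t\Pr(\mathbb I_{\{X>t\}}\ne Y).$$

DEFINITION 5. The **QSC algorithm** asks one forecaster $i$, chosen in advance, for a quantile $\tau\in[-\infty,\infty]$ and a tie-breaking probability $\rho$ such that
$$\Pr(X>\tau\mid\sigma_i)+\rho\Pr(X=\tau\mid\sigma_i)=P_i.\tag{4}$$
Its verdict is true if $X>\tau$, false if $X<\tau$, and true with probability $\rho$ if $X=\tau$.

A forecaster who is 70% sure of the event thus names a level that she is 70% sure the crowd will exceed.

When $X$ is the average forecast, QSC examines the sign of $\sum_j(P_j-\tau)$. Following WMH, the contribution of forecaster $j$ is $P_j-\tau$ when $Y=1$ and $\tau-P_j$ when $Y=0$.

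PROPOSITION 4. *The following statements hold for every $N$ and every joint distribution.*

*(i) QSC errs with probability at most $2\eta$.*

*(ii) Let $X$ be the average forecast. If $j$'s signal is Blackwell more informative about $Y$ than $k$'s, then $j$'s expected contribution is at least $k$'s under each outcome.*

*(iii) Let $X$ instead be computed from miscalibrated confidences. Suppose that forecaster $i$'s confidence $C=C(\sigma_i)$ has odds within a factor $\kappa\ge1$ of the odds of $P_i$. Suppose also that she solves (4) using $C$ as her probability of the event, together with the correct distribution of $X$ given $(Y,\sigma_i)$. Then QSC errs with probability at most $(1+\kappa)\eta$.*

Part (i) implies that QSC is correct in large crowds whenever some cutoff is. This covers Lemma 4 of WMH and the binary case of Theorem 1 of Chen et al. (2026). Part (ii) is the conclusion of WMH's Proposition 4, for QSC, without conditional independence. It is elementary because all forecasts are compared with a common threshold; the content lies in finding a good threshold. Part (iii) is a finite-sample counterpart of their Proposition 5.

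PROPOSITION 5. *Let $X$ be the average forecast, $N\ge2$ and $0<e<\frac14$. There are two twins, both with $\eta\le e$, such that every meta-prediction algorithm errs with probability at least $2e$ in one of them.*

## 3. Conclusion

Common shocks can make predictions of crowd averages nearly useless, while other meta-predictions of the same order remain informative. Under Assumptions A and B, predictions of truncated averages let a large crowd match its hidden experts and attain the best guarantee available from meta-predictions. Without those assumptions, one quantile gives the optimal approximation to the best cutoff.

Our results are theoretical. RSC requires sequential questioning and several forecasters at each forecast value, and QSC relies on the answer of one person. Whether people answer these questions accurately enough is a matter for experiments.

## References

Arieli I, Babichenko Y, Smorodinsky R (2018) Robust forecast aggregation. *Proceedings of the National Academy of Sciences* 115(52):E12135–E12143.

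Chen YC, Mueller-Frank M, Pai MM (2026) The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666, version of April 2026.

Chow CK (1961) On the characterization of threshold functions. *Proceedings of the Second Annual Symposium on Switching Circuit Theory and Logical Design*, 34–38.

Frongillo R, Monroe M, Neyman E, Waggoner B (2025) Robust forecast aggregation via additional queries. arXiv:2512.05271.

Grünwald PD, Dawid AP (2004) Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* 32(4):1367–1433.

Guo X, Li Y, Mu Y (2026) Robust aggregation of calibrated forecasts. arXiv:2606.31020.

Libgober J (2021) Identifying wisdom (of the crowd): A regression approach. arXiv:2105.07097.

Nesterov Y (2004) *Introductory Lectures on Convex Optimization* (Kluwer).

Palley AB, Soll JB (2019) Extracting the wisdom of crowds when information is shared. *Management Science* 65(5):2291–2309.

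Pan Y, Chen Z, Kong Y (2023) Robust decision aggregation with second-order information. arXiv:2311.14094.

Prelec D, McCoy J (2022) General identifiability of possible world models for crowd wisdom. Working paper.

Prelec D, Seung HS, McCoy J (2017) A solution to the single-question crowd wisdom problem. *Nature* 541:532–535.

Rigollet P, Weed J (2019) Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference* 8(4):691–717.

Sion M (1958) On general minimax theorems. *Pacific Journal of Mathematics* 8(1):171–176.

Tereick B (2019) Improving information aggregation through meta-cognitive judgments. Working paper.

Wilkening T, Martinie M, Howe PDL (2022) Hidden experts in the crowd: Using meta-predictions to leverage expertise in single-question prediction problems. *Management Science* 68(1):487–508.

## Appendix: Proofs

In the population model, for every bounded function $G$ of $(Y,Z)$ and every function $\psi$ of the signal,
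$$\mathbb E[G\psi(\sigma_i)]=\mathbb E[G\bar\psi].\tag{5}$$
Taking $\psi=\mathbb I_{\{P_i=s\}}$ and $G=Y-g(F)$ gives
$$\mathbb E[(Y-g(F))F(s)]=\mu(s)\big(s-\mathbb E[g(F)\mid P_i=s]\big).\tag{6}$$
The function $L(y,\cdot)$ is convex, and its derivative $2([\frac12+u]-y)$ is 2-Lipschitz. Hence
$$0\le L(y,u+v)-L(y,u)-2\big([\tfrac12+u]-y\big)v\le v^2.\tag{7}$$

### Lemmas 1–2

**Proof of Lemma 1:** Set $\phi(s)=\mathbb E[\psi(\sigma_i)\mid P_i=s]$. Jensen's inequality gives $\|\phi\|^2\le\mathbb E\psi(\sigma_i)^2$. By (5) and Assumption A, every bounded $g$ satisfies
$$\mathbb E[g(F)\bar\psi]=\mathbb E\big[\mathbb E[g(F)\mid P_i]\,\psi(\sigma_i)\big]=\mathbb E[g(F)\phi(P_i)]=\mathbb E[g(F)\langle\phi,F\rangle].$$
Thus $\langle\phi,F\rangle=\mathbb E[\bar\psi\mid F]$. Similarly,
$$\mathbb E[Y\bar\psi]=\mathbb E[P_i\psi(\sigma_i)]=\mathbb E[P_i\phi(P_i)]=\mathbb E[Y\langle\phi,F\rangle].$$
Since $L(y,u)=L(0,u)-2yu$ and $L(0,\cdot)$ is convex, the conditional Jensen inequality gives $\ell(\phi)\le\mathbb E L(Y,\bar\psi)$. ∎

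**Proof of Lemma 2:** Define $c_\phi(s)=s-\mathbb E[g_\phi(F)\mid P_i=s]$. When every value is reported at least $n$ times, Assumption A makes the update the deterministic recursion $\phi_{k+1}=\phi_k+c_{\phi_k}$.

Write $(a,b)_\mu=\sum_s\mu(s)a(s)b(s)$. For any $h:\mathcal S\to\mathbb R$, Jensen's inequality gives $\mathbb E\langle h,F\rangle^2\le\|h\|^2$. Equations (6) and (7) therefore imply
$$0\le\ell(\phi+h)-\ell(\phi)+2(c_\phi,h)_\mu\le\|h\|^2.\tag{8}$$

Put $c_k=c_{\phi_k}$. The upper inequality gives $\ell(\phi_{k+1})\le\ell(\phi_k)-\|c_k\|^2$. Since $\ell(0)=\frac14$ and $\ell\ge0$, we have $\sum_k\|c_k\|^2\le\frac14$. The Cauchy–Schwarz inequality then gives $\|\phi_n\|^2\le n/4$.

Combining the decrease in $\ell$ with the lower inequality in (8), we obtain for every $\phi$
$$\ell(\phi_{k+1})-\ell(\phi)\le2(c_k,\phi-\phi_k)_\mu-\|c_k\|^2=\|\phi-\phi_k\|^2-\|\phi-\phi_{k+1}\|^2.$$
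Sum over $k=0,\ldots,n-1$. Because $\ell(\phi_k)$ is nonincreasing, $n(\ell(\phi_n)-\ell(\phi))\le\|\phi\|^2$. ∎

### Propositions 1–5

**Proof of Proposition 1:** We match moments. Fix distinct points $u_0,\ldots,u_k\in[\frac58,\frac78]$, with Lagrange basis polynomials $b_0,\ldots,b_k$. Writing $\delta_x$ for a point mass, define
$$\lambda_x=(1-\varepsilon)\delta_x+\sum_{a=0}^k\Big(\frac{\varepsilon}{k+1}+(1-\varepsilon)\big(b_a(\tfrac12)-b_a(x)\big)\Big)\delta_{u_a}.$$
For every polynomial $f$ of degree at most $k$,
$$\int f\,d\lambda_x=(1-\varepsilon)f(\tfrac12)+\frac{\varepsilon}{k+1}\sum_af(u_a),\tag{9}$$
which does not depend on $x$. Taking $f=1$ shows that the total mass is one. By continuity, there is $\gamma\in(0,\frac18)$ such that $\lambda_x$ is a probability distribution whenever $|x-\frac12|<\gamma$.

Choose an integer $J\ge1/\varepsilon$ and points $x_1<\cdots<x_{J+1}$ in this interval. In environment $j\le J$, the outcome is a fair coin. Given $Y=1$, the world $Z$ has distribution $\lambda_{x_{j+1}}$. Given $Y=0$, the variable $1-Z$ has distribution $\lambda_{1-x_j}$. Each forecaster receives a high signal with probability $Z$ and a low signal otherwise.

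By (9), $\mathbb E[Z\mid Y=1]>\frac12>\mathbb E[Z\mid Y=0]$. The high signal thus gives a strictly higher forecast, so Assumption A holds. Assumption B holds because $0<Z<1$. The average forecast is strictly increasing in $Z$. Moreover, $Z\ge x_{j+1}$ when $Y=1$ and $Z\le x_j$ when $Y=0$. This proves (i).

Equation (9) also shows that $(Y,\sigma_1,\ldots,\sigma_k)$ has the same distribution in all $J$ environments. An algorithm of width $k$ is therefore the same randomised function of the signals in each. Let $p_j$ be its probability of answering true when $Z=x_j$. Its error in environment $j$ is at least $\frac{1-\varepsilon}{2}(p_j+1-p_{j+1})$. The average of these bounds over $j$ is at least $\frac{1-\varepsilon}{2}(1-\frac1J)\ge\frac12-\varepsilon$. ∎

**Proof of Proposition 2:** Let $\widehat F$ be the sample distribution of forecasts, and let $\phi_n$ be the deterministic function of Lemma 2. Outside an event of probability $\xi$, the output is $g_{\phi_n}(\widehat F)$. Since $\mathbb E[\widehat F-F\mid Y,Z]=0$, equations (1) and (7) give
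$$\mathbb E\big(Y-g_{\phi_n}(\widehat F)\big)^2\le\ell(\phi_n)+\mathbb E\langle\phi_n,\widehat F-F\rangle^2\le\ell(\phi_n)+\frac{\|\phi_n\|^2}{N}.$$
Lemmas 1 and 2 now yield (2).

For (3), let $\psi=(P_i-\frac12)/\theta$ for experts and $\psi=0$ for novices. Then $\bar\psi=\bar P^E-\frac12$ and $\mathbb E\psi(\sigma_i)^2\le1/(4\theta)$. Apply the upper bound in (1).

To handle errors, we show that the map $\phi\mapsto\phi+c_\phi$ is nonexpansive. For any $\phi$ and $\phi'$,
$$g_\phi(F)-g_{\phi'}(F)=a(F)\langle\phi-\phi',F\rangle\quad\text{for some }a(F)\in[0,1].$$
By (6), $c_\phi-c_{\phi'}=-T(\phi-\phi')$, where $T$ is defined by
$$(h,Th')_\mu=\mathbb E[a(F)\langle h,F\rangle\langle h',F\rangle].$$
This operator is self-adjoint with eigenvalues in $[0,1]$. Hence $I-T$ has norm at most one, as required.

When every value is reported at least $n$ times, each round adds an error of norm at most $\delta$. The perturbed scores thus satisfy $\|\tilde\phi_n-\phi_n\|\le n\delta$. By Cauchy–Schwarz, the output changes by at most
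$$n\delta\Big(\sum_s\widehat F(s)^2/\mu(s)\Big)^{1/2}.$$
Because $\mathbb E\widehat F(s)^2\le\mu(s)$, this has expectation at most $n\delta\sqrt r$. Squared error is 2-Lipschitz on $[0,1]$, which gives the additional term. ∎

**Proof of Proposition 3:** Let $\mathcal G$ be the set of measurable $[0,1]$-valued functions of $F$. It is convex and weakly compact in $L^2$. Define
$$H(g,\phi)=\mathbb E[g(1-g)]+2\mathbb E[(g-Y)\langle\phi,F\rangle],$$
so that $\ell(\phi)=\max_{g\in\mathcal G}H(g,\phi)$.

Sion's (1958) theorem permits exchanging the infimum and maximum for a function that is concave and upper semicontinuous on a compact convex set in one argument, and convex and continuous on a convex set in the other. It applies to $H$ with the weak topology on $\mathcal G$, and gives
$$\inf_\phi\ell(\phi)=\max_{g\in\mathcal G}\inf_\phi H(g,\phi).$$
By (6) and Assumption A, $g$ is unsurprising exactly when $\mathbb E[(g-Y)F]=0$. For such a rule the inner infimum is $\mathbb E[g(1-g)]$, and for any other rule it is $-\infty$. The rule $\mathbb E[Y\mid F]$ is unsurprising. Hence $\inf_\phi\ell(\phi)=V$, and some unsurprising rule $g^*$ attains $V$.

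*(i)* Apply (2) with $\psi=\phi(P_i)$. The three remainder terms vanish, so the upper limit of the Brier score is at most $\ell(\phi)$. Now take the infimum over $\phi$.

Since $F$ is the almost sure limit of $\widehat F$, the pair $(F,\sigma_i)$ has the same distribution in every twin. All twins therefore satisfy Assumptions A and B and have the same $V$.

*(ii)* Keep $Z$ and the signals. Draw a new outcome $Y'$ that equals one with probability $g^*(F)$ given all of them. Then $\mathbb E[Y'\mid\sigma_i]=P_i$, so the new environment is a twin. Every forecast $G$ based on the signals and independent randomisation satisfies
$$\mathbb E(Y'-G)^2=V+\mathbb E(g^*(F)-G)^2\ge V.$$

*(iii)* Suppose that $\psi_1,\ldots,\psi_m$ decide the outcome, and let $g$ be unsurprising. By (5),
$$\mathbb E[(Y-g)\bar\psi_j]=\mathbb E[(Y-g)\psi_j(\sigma_i)]=0\quad\text{for every }j.$$
For $j=1$ the integrand on the left is nonnegative, so $g=Y$ almost surely where $\bar\psi_1\ne0$. This makes the integrand for $j=2$ nonnegative, so $g=Y$ also where $\bar\psi_2\ne0$. Continuing in this way gives $g=Y$ almost surely. Thus $V=0$.

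Conversely, suppose that $V=0$. The unsurprising rule $\mathbb E[Y\mid F]$ then takes only the values zero and one, so $Y$ is almost surely a function of $F$. Put $W=(2Y-1)F$. No nonzero $u\in\mathcal G$ has $\mathbb E[uW]=0$. Otherwise $g=Y-(2Y-1)u/2$ would be unsurprising with $\mathbb E[g(1-g)]>0$.

We construct the votes successively. Let $A_1$ be the sure event. If $\Pr(A_j)>0$, let $K_j$ be the smallest linear subspace that contains $W$ almost surely on $A_j$. It is nontrivial because $F\ne0$. Consider the vectors $\mathbb E[uW]$, where $u\in\mathcal G$ is nonzero and vanishes outside $A_j$. They form a convex subset of $K_j$ that omits the origin. By the separating hyperplane theorem, some nonzero $v_j\in K_j$ has a nonnegative inner product with all of them.

Taking $u$ to be the indicator of $A_j\cap\{\langle v_j,W\rangle<0\}$ shows that this event is null. Thus, on $A_j$, the vote $\langle v_j,F\rangle$ is either zero or has the sign of $2Y-1$. Set $A_{j+1}=A_j\cap\{\langle v_j,F\rangle=0\}$. If this event has positive probability, then $K_{j+1}\subseteq K_j\cap v_j^\perp$, so the dimension falls. After at most $r$ steps the remaining event is null. The functions $\psi_j=v_j(P_i)$ therefore decide the outcome.

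Finally, a wrong verdict requires $|Y-\widehat P|\ge\frac12$. Its probability is at most $4\mathbb E(Y-\widehat P)^2$, which tends to zero by (i) when $V=0$. ∎

**Proof of Proposition 4:** We first prove (iii), of which (i) is the case $\kappa=1$. Condition on $\sigma_i$ and write $\widehat Y$ for the verdict. If $P_i\in\{0,1\}$, then $C=P_i$, and (4) makes the verdict almost surely correct. Otherwise $0<C<1$. Let
$$a=\Pr(\widehat Y=1\mid Y=0,\sigma_i),\qquad b=\Pr(\widehat Y=0\mid Y=1,\sigma_i).$$
The forecaster's quantile equation is $C(1-b)+(1-C)a=C$, or $(1-C)a=Cb$. The true probabilities of the two kinds of error are $(1-P_i)a$ and $P_ib$. By the assumption on the odds, each is at most $\kappa$ times the other.

Fix a cutoff $t$ and put $h=\mathbb I_{\{X>t\}}$. If $t\ge\tau$, then $\widehat Y\le h$, so every false positive of QSC is an error of $h$. If $t<\tau$, then $\widehat Y\ge h$, so every false negative of QSC is an error of $h$. In either case,
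$$\Pr(\widehat Y\ne Y\mid\sigma_i)\le(1+\kappa)\Pr(h\ne Y\mid\sigma_i).$$
Take expectations and then the infimum over $t$.

For (ii), the common threshold cancels when two expected contributions are compared. By iterated expectations,
$$\mathbb E[P_j\mid Y=1]=\frac{\mathbb E P_j^2}{\pi},\qquad \mathbb E[1-P_j\mid Y=0]=\frac{\mathbb E(1-P_j)^2}{1-\pi}.$$
The posterior from a garbled signal is a conditional expectation of the original posterior. By Jensen's inequality, both quantities are therefore at least as large for $j$ as for $k$. ∎

**Proof of Proposition 5:** We use two indistinguishable environments, in the manner of Arieli et al. (2018). Forecasters 1 and 2 receive signals in $\{h,l\}$, and the others are uninformed. The table gives the probability of each profile, followed by the joint probability of that profile and $Y=1$ in each environment.

| Profile | Probability | Environment I | Environment II |
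|---|---|---|---|
| $hh$ | $\frac12-e$ | $\frac12-e$ | $\frac12-2e$ |
| $hl$ | $e$ | $0$ | $e$ |
| $lh$ | $e$ | $0$ | $e$ |
| $ll$ | $\frac12-e$ | $e$ | $0$ |

In both environments the prior is $\frac12$, signal $h$ gives the forecast $1-2e$, and signal $l$ gives $2e$. The environments are thus twins, and the average forecast increases with the number of high signals. The cutoff that requires two high signals has error $e$ in Environment I. The cutoff that requires at least one has error $e$ in Environment II.

A meta-prediction algorithm behaves identically in the two environments. Under their equal mixture, the less likely outcome has joint probability $e/2$ at each of the four profiles. The algorithm's average error is therefore at least $2e$, and so is its error in one of the environments. ∎
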